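\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bm,algorithm,algorithmic}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\bm{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}
\title{Nearly dimension-free algorithms for online load balancing under any monotone norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study online load balancing with $K$ servers and $T$ rounds of adversarial loads, where the cost is an arbitrary monotone norm of the cumulative computation times. Let $R^*$ be the minimax regret for the given norm, and let $\OPT$ be the cost of the best fixed allocation. We give one deterministic algorithm whose regret is at most
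\[
\mathrm{polylog}(KT)\cdot\bigl(1+R^*+\OPT^{1/3}\bigr).
\]
The overhead is independent of the norm and contains no power of $K$. A round takes polynomial time, given convex optimization over the unit ball. For smooth norms the cube root is replaced by a smaller explicit quantity. We also prove lower bounds. Together, these results determine the minimax regret jointly in $K$ and $T$, up to logarithms, for all ordered norms and all mixed norms $L_p(L_q)$.
\end{abstract}

\section{Introduction}

Online load balancing is a repeated game on $K$ servers. In round $t=1,\dots,T$ the learner splits a unit of data according to a distribution $\alpha_t$. The environment then announces loads $l_t\in[0,1]^K$, and server $i$ works for time $\alpha_{t,i}l_{t,i}$. The learner pays a norm of the vector of total working times. Its regret is the excess of this cost over $\OPT$, the cost of the best fixed distribution in hindsight.

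Even-Dar et al.~\cite{EKMM} introduced the problem and obtained regret $O(\sqrt T\ln K)$ for the makespan, that is, for the $L_\infty$-norm. Rakhlin et al.~\cite{RST} improved this to $O(\sqrt{T\ln K})$ nonconstructively. Our starting point is the main theorem of Liu, Hatano and Takimoto~\cite{LHT}. It bounds the regret for a monotone norm by twice that of online linear optimization (OLO) on the dual ball, and attains $O(\sqrt{T\ln K})$ for the makespan in polynomial time. They ask for lower bounds and for efficient algorithms for other norms. Kwon~\cite{Kwon} later gave bounds of order $\sqrt T$ for $L_p$-norms, with explicit dependence on $p$ and $K$. For i.i.d.\ loads and $L_p$-norms with $p>1$, logarithmic regret is possible~\cite{EMM}. To our knowledge, all published bounds for adversarial loads grow at least like $\sqrt T$.

We ask for an algorithm that competes with the best algorithm for each particular norm, in both $K$ and $T$. Our contributions are as follows.
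\begin{itemize}
\item For every monotone norm we achieve regret
\[
O(\ln^5(KT))\cdot\bigl(1+\min\{F,\OPT^{1/2}\}+\min\{S,\OPT^{1/3}\}\bigr),
\]
where $F$ and $S$ are explicit moduli of the norm (Theorem~\ref{thm:main}). The algorithm is not told $F$, $S$ or $\OPT$.
\item We show that $F=O((1+R^*)\ln^2T)$. So the algorithm is within a factor $\mathrm{polylog}(KT)$ of the minimax regret, apart from the additive term $1+\min\{S,\OPT^{1/3}\}$.
\item A second lower bound absorbs the additive term for all ordered norms and all mixed norms. For example, if the cost is the sum of the $k$ largest working times, $2\le k\le K$, then $1+R^*=\tilde\Theta(1+\sqrt{kT/K})$.
\end{itemize}

Several ingredients come from earlier work. We use defensive forecasting~\cite{VTS}, implemented by solving an expected variational inequality with a no-regret algorithm, as in Farina and Perdomo~\cite{FP}. Correcting past imbalance through later allocations appears in~\cite{EMM}. Curvature is known to give fast rates in OLO~\cite{HLGS}. Our OLO routine is comparator-adaptive in the sense of~\cite{MS}, and it sets gains aside at each new record, in the spirit of~\cite{Dawid}.

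Section 2 gives the definitions and the forecasting tool. Section 3 builds the algorithm and proves the main theorem. Section 4 proves the lower bounds, and Section 5 treats ordered and mixed norms.

\section{Preliminaries}

Let $K,T\ge2$. Products, quotients, powers and inequalities of vectors are coordinatewise. We write $f\lesssim g$ or $f=O(g)$ when $f\le Cg$ for an absolute constant $C$. The notation $\tilde\Theta$ hides powers of $\ln(KT)$.

The norm is monotone: $|x|\le|y|$ implies $\norm x\le\norm y$. We scale it so that $\norm{e_i}\le1$ for all unit vectors $e_i$. Put
\[
\cX=\{x\ge0:\norm x\le1\},\qquad \cW=\{w\ge0:\norm w_*\le1\},\qquad \delta(w,x)=1-\ip wx .
\]
Then $\cW\subseteq[0,1]^K$, $\delta\ge0$ on $\cW\times\cX$, and $\norm z=\max_{w\in\cW}\ip wz$ for $z\ge0$.

\subsection{Online load balancing}

Let $C^*(z)=\min_{\alpha\in\Delta(K)}\norm{\alpha z}$, where $\Delta(K)$ is the probability simplex. Define
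\[
\OPT=C^*\Bigl(\sum_t l_t\Bigr),\qquad \mathrm{Regret}(T)=\Bigl\lVert\sum_t\alpha_tl_t\Bigr\rVert-\OPT .
\]
The horizon $T$ is known. The minimax regret $R^*$ is the infimum over deterministic algorithms of the worst-case regret. Randomization does not lower it, by convexity of the norm. The largest possible value of $\OPT$ is $U=TC^*(\one)$.

\begin{lemma}\label{lem:basic}
For $0\ne x\in\cX$ and $z>0$, let $C_x(z)=1/\ip x{1/z}$.
\begin{enumerate}
\item $C_x(z)=\min_{w>0}\ip{w^2x}z/\ip wx^2$.
\item $C^*(z)=1/\norm{1/z}_*=\min_{x}C_x(z)$.
\item If $x$ attains this minimum and $w=C^*(z)/z$, then $w\in\cW$ and $\delta(w,x)=0$. Moreover, $C_x(z+z')\le C^*(z)+\norm{z'}_\infty$ for all $z'\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 is the Cauchy--Schwarz inequality. Put $c=1/\norm{1/z}_*$ and $w=c/z\in\cW$. Every $\alpha\in\Delta(K)$ has $\norm{\alpha z}\ge\ip w{\alpha z}=c$. If $x\in\cX$ satisfies $\ip wx=1$, then $\alpha=wx$ gives $\alpha z=cx$. This proves part 2. Finally, $C_x(z+z')\le\ip{w^2x}{z+z'}\le c+\norm{z'}_\infty$. \qed
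\end{proof}

Thus $C_x$ and $C^*$ are superadditive; concavity of $C^*$ was already shown in~\cite{RST}. It follows that regret is subadditive over consecutive intervals of rounds. Also, the regret grows by at most $1$ in a round.

\subsection{Two moduli of the norm}

For $0<w\in\cW$ put $T_w=T\min_iw_i$.

\begin{definition}
Let $\sigma_F=\sum_iw_i^{3/2}|x_i-x_i'|$ and $\sigma_S=\sum_iw_ix_i|w_i-w_i'|$. The \emph{flatness} and the \emph{sharpness} of the norm are
\begin{align*}
F&=\sup\ \min\Bigl\{\sigma_F\sqrt{T_w},\ \frac{\sigma_F^2}{\delta(w,x)+\delta(w,x')}\Bigr\},\\
S&=\sup\ \min\Bigl\{(\sigma_S^2T_w)^{1/3},\ \frac{\sigma_S}{\sqrt{\delta(w,x)+\delta(w',x)}}\Bigr\}.
\end{align*}
The suprema are over $x,x'\in\cX$ and $w,w'\in\cW$ with $w>0$. We read $0/0$ as $0$ and $a/0$ as $\infty$ for $a>0$.
\end{definition}

We always have $\sigma_F\le2$ and $\sigma_S\le1$. The definition gives
\begin{equation}\label{eq:moduli}
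\begin{aligned}
\sigma_F^2&\le F\bigl(\delta(w,x)+\delta(w,x')\bigr)+F^2/T_w,\\
\sigma_S^2&\le S^2\bigl(\delta(w,x)+\delta(w',x)\bigr)+S^3/T_w .
\end{aligned}
\end{equation}

\subsection{Defensive forecasting}

Let the loads lie in $\Omega=[1/T,1]^K$. Before seeing $l_t$, a forecaster outputs a finitely supported distribution $\mu_t$ of forecasts $p\in\Omega$. For quantities $f_t(p)$ and an interval $I$ of rounds, write
\[
[f]_I=\sum_{t\in I}\E_{p\sim\mu_t}f_t(p).
\]
A \emph{test} specifies, at the start of each round, a vector $\lambda\ge0$ with $\sum_i\lambda_i\le1$ and a map $\theta:\Omega\to[-KT,KT]^K$. Both may depend on the past.

\begin{proposition}\label{prop:forecast}
For any $3K+2$ tests there is a deterministic forecaster with the following property, where $\Lambda=\Theta(\ln(KT))$. For every test, every interval $I$, and every $\eta\in(0,KT]$ such that $\eta\norm\theta_\infty\le1$ throughout $I$,
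\begin{equation}\label{eq:test}
\bigl|[\ip{\lambda\theta}{l-p}]_I\bigr|\le\eta V+\Lambda/\eta,\qquad V=[\ip{\lambda\theta^2}p]_I .
\end{equation}
A round takes $\mathrm{poly}(K,T)$ operations and evaluations of the tests.
\end{proposition}

The proof is in the Appendix. We take $\Lambda\ge\log_2(8KT)$. If $\norm\theta_\infty\le M$ throughout $I$ and $M\ge1/(KT)$, then optimizing $\eta$ gives
\begin{equation}\label{eq:test2}
\bigl|[\ip{\lambda\theta}{l-p}]_I\bigr|\lesssim\sqrt{\Lambda V}+\Lambda M .
\end{equation}

\section{Main result}

The construction has three steps. We first cut the game into phases. Within a phase, an OLO routine chooses the desired profile $x_t\in\cX$ of working times. Finally, $K$ scalar controllers keep the actual working times close to that profile. Their errors are charged either to weights that sum to one or to gains that the OLO routine has set aside. This is why no power of $K$ appears.

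Until Section~\ref{sec:together} we are given a number $\Psi$ with
\begin{equation}\label{eq:valid}
\Psi\ge1+\min\{F,\OPT^{1/2}\}+\min\{S,\OPT^{1/3}\}.
\end{equation}
Set
\[
\kappa=C_1\Lambda,\qquad R=\Lambda\Psi,\qquad G=C_2\Lambda^4\Psi .
\]
Here $C_1\ge64$ is a large constant, and $C_2$ is large in terms of $C_1$. Until Section~\ref{sec:together}, implicit constants depend on neither. We assume $G\le T$, since otherwise any play has regret at most $G$. We also round every load up to at least $1/T$. This can only raise the learner's cost, and it raises $\OPT$ by at most $1$.

\subsection{Reduction to a single phase}

At the start of a phase, let $Q$ be $G\one$ plus \emph{half} the sum of all earlier loads. Put $B=C^*(Q)$ and $\bar w=B/Q$, and choose $\bar x\in\cX$ with $\ip{\bar w}{\bar x}=1$. Define the cap
\[
\cX_0=\{x\in\cX:\delta(\bar w,x)\le G/B\}.
\]
We have $G\le Q_i\le2T$, so $B\le 2T$ and $T_{\bar w}\ge B/2$. Also $B\le G+\OPT+1$. Therefore, for $x\in\cX_0$ and $w'\in\cW$,
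\begin{align}
B\Bigl(\sum_i\bar w_i^{3/2}|x_i-\bar x_i|\Bigr)^2&\lesssim\Psi G,\label{eq:H1}\\
\Bigl(\sum_i\bar w_ix_i|w'_i-\bar w_i|\Bigr)^2&\lesssim\Psi^2\bigl(G/B+\delta(w',x)\bigr).\label{eq:H2}
\end{align}
Indeed, \eqref{eq:H1} follows from \eqref{eq:moduli} if $\Psi\ge F$, and from $\sigma_F\le2$ if $\Psi^2\ge\OPT$. Likewise, \eqref{eq:H2} follows from \eqref{eq:moduli} if $\Psi\ge S$, and from $\sigma_S\le1$ if $\Psi^3\ge\OPT$.

Number the rounds of the phase from $1$. Let $L_t=\sum_{\tau\le t}l_\tau$ and $X_t=\sum_{\tau\le t}\alpha_\tau l_\tau$, and put
\[
D_t=\norm{X_t}-\bigl(C^*(2Q+L_t)-2B\bigr).
\]
The phase ends after the first round $t\ge1$ in which
\begin{equation}\label{eq:stop}
D_t\le0\qquad\text{or}\qquad C^*(2Q+L_t)\ge17B/8 .
\end{equation}

Let $x_t^*$ minimize $C_x(2Q+L_t)$ over $\cX_0$. Call round $t$ \emph{regular} if $x^*_{t-1}$ is also a minimizer over all of $\cX$. Round $1$ is regular.

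In a regular round $t$, superadditivity and $2Q+L_t\le(1+1/G)(2Q+L_{t-1})$ give
\begin{equation}\label{eq:level}
C_{x_t^*}(Q+L_t)\le C_{x^*_t}(2Q+L_t)-B\le(1+1/G)\tfrac{17}8B-B\le\tfrac54B .
\end{equation}

\begin{proposition}\label{prop:phase}
Suppose that, whenever rounds $1,\dots,n$ of a phase are regular,
\begin{equation}\label{eq:goal}
\norm{X_n}\le C_{x_n^*}(Q+L_n)-B+G/2 .
\end{equation}
Then all rounds are regular, and the regret is $O(G\ln T)$ at all times.
\end{proposition}
\begin{proof}
Let rounds $1,\dots,n$ be regular, and put $x=x_n^*$. We have $C_x(Q)=B/\ip{\bar w}x\ge B+B\delta(\bar w,x)$. So \eqref{eq:goal} and superadditivity give
\[
\norm{X_n}\le C_x(2Q+L_n)-2B-B\delta(\bar w,x)+G/2 .
\]

The point $x$ maximizes a linear function over $\cX_0$. If $\delta(\bar w,x)<G/B$, it therefore maximizes that function over $\cX$. In this case $D_n\le G/2$ and the next round is regular.

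Otherwise $B\delta(\bar w,x)=G$. By regularity and Lemma~\ref{lem:basic},
\[
C_x(2Q+L_n)\le C_{x^*_{n-1}}(2Q+L_n)\le C^*(2Q+L_n)+1 .
\]
Hence $D_n\le1-G/2\le0$, and the phase ends.

The terms $C^*(2Q+L_n)-2B$ telescope over the phases, and their sum is at most $2G$ plus the optimal cost so far. A completed phase with $D_n>0$ multiplies $C^*(Q)$ by at least $17/16$. Since $G\one\le Q\le2T\one$, there are $O(\ln T)$ such phases. \qed
\end{proof}

It remains to prove \eqref{eq:goal}. From now on, rounds $1,\dots,n$ are regular.

\subsection{Reduction to an OLO problem}

Put $Q_t=Q+L_{t-1}$. Minimizing $C_x(Q_t)$ means maximizing the linear function $B\ip x{1/Q_t}$. This is an OLO problem with loss vectors
\[
m_t=B/Q_t-B/Q_{t+1}\ge0 .
\]
We solve it by following a regularized leader. Server $i$ has a weight and a radius,
\[
\pi_i=\kappa\bar w_i\Bigl(\frac1{\sqrt{Q_i}}+\frac1{B+G}\Bigr),\qquad E_i=\frac1{KT\bar w_i}\ \text{ initially}.
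\]
Note that $\pi_i\le2\kappa\bar w_i/\sqrt G\le\bar w_i$.

Let $h_E$ be the Huber function: $h_E(z)=z^2/(2E)$ for $|z|\le E$, and $h_E(z)=|z|-E/2$ otherwise. Define
\[
\Pen(x)=\sum_i\pi_i\sum_Eh_E(x_i-\bar x_i),
\]
where $E$ runs over all values that $E_i$ has taken in this phase.

To find $x_t$, maximize $B\ip x{1/Q_t}-\Pen(x)$ over $\cX_0$. While the maximizer has $|x_i-\bar x_i|>E_i/2$ for some $i$, double one such $E_i$ and solve again. Let $x_t$ be the final maximizer and $A_t$ the final maximum. We take $x_1=\bar x$, so $A_1=1$.

Since $|x_i-\bar x_i|\le1/\bar w_i$, each radius takes at most $\Lambda$ values. Hence, for $x\in\cX$,
\begin{equation}\label{eq:pen}
0\le\Pen(x)\le\Lambda\sum_i\pi_i|x_i-\bar x_i|\le4\Lambda\kappa/\sqrt G\le1/4 .
\end{equation}
Let $Z=\sum_i\pi_iE_i$, with the radii taken after $x_{n+1}$ is computed.

\begin{lemma}\label{lem:olo}
For $t\le n$ we have $1/2\le A_{t+1}\le A_t\le B\ip{x_t}{1/Q_t}$. For any weights $\beta_t\in[1,64]$,
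\begin{equation}\label{eq:olo}
\sum_{t\le n}\beta_t(A_t-A_{t+1})\ge\sum_{t\le n}\beta_t\ip{x_t}{m_t}+\frac Z{128}-\frac1{64T}.
\end{equation}
In particular, $\sum_t\ip{x_t}{m_t}\le0.51$ and $Z\le66$. Finally,
\begin{equation}\label{eq:final}
B/A_{n+1}\le C_{x_n^*}(Q+L_n)+O(\kappa\Lambda\sqrt{\Psi G}).
\end{equation}
\end{lemma}
\begin{proof}
The objective only decreases with time. By \eqref{eq:level} and \eqref{eq:pen}, evaluating it at $x_t^*$ gives $A_{t+1}\ge4/5-1/4$. The same evaluation gives
\[
B/A_{n+1}\le C_{x_n^*}(Q+L_n)+3B\,\Pen(x_n^*).
\]
Since $B\pi_i\le\kappa(\sqrt B\,\bar w_i^{3/2}+\bar w_i)$, inequality \eqref{eq:final} follows from \eqref{eq:H1}.

Let $x$ be a current maximizer and let $x'\in\cX_0$. Write $z=x-\bar x$ and $z'=x'-\bar x$. By first-order optimality, the objective at $x'$ is below the maximum by at least $\sum_i\pi_i\mathcal B_{E_i}(z_i',z_i)$. Here $\mathcal B_E$ is the Bregman divergence of $h_E$. We apply this to the two kinds of update.

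\emph{Subtracting $\ip{m_t}\cdot$.} Here $|z_i|\le E_i/2$ and $m_{t,i}\le\bar w_i/Q_i\le\pi_i/2$. So the concave function $-m_{t,i}(z_i'-z_i)-\pi_i\mathcal B_{E_i}(z_i',z_i)$ has its maximum at a point of $[-E_i,E_i]$, with value $E_im_{t,i}^2/(2\pi_i)$. The maximum of the objective therefore drops by at least
\[
\ip{x_t}{m_t}-\sum_iE_im_{t,i}^2/(2\pi_i).
\]
As $\sum_tm_{t,i}\le\bar w_i$, we have $\sum_tm_{t,i}^2\le\bar w_i^2/Q_i\le\pi_i^2/\kappa^2$. The subtracted terms thus total at most $Z/(2\kappa^2)$ over all rounds.

\emph{Doubling $E_i=E$.} Here $|z_i|>E/2$. If $|z_i'|\ge E/4$, then $h_{2E}(z_i')\ge E/64$. Otherwise $\mathcal B_E(z_i',z_i)\ge E/32$. So the maximum drops by at least $\pi_iE/64$. Initially $\sum_i\pi_iE_i\le1/T$, so these drops total at least $(Z-1/T)/64$.

Adding the updates and using $\kappa\ge64$ proves \eqref{eq:olo}. Its two consequences follow by taking $\beta_t=1$. \qed
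\end{proof}

\subsection{Reduction to $K$ scalar control problems}

In round $t$ we use corrections $a_t\in[-1/4,1/4]^K$, specified below. For a forecast $p$ put
\begin{equation}\label{eq:alloc}
\omega_i(p)=\min\{c(p)/p_i,\ 32B/Q_{t,i}\},\qquad \alpha(p)=x_t\,\omega(p)(\one-a_t).
\end{equation}
Here $c(p)>0$ is the least number for which the coordinates of $\alpha(p)$ sum to $1$. It exists because $B\ip{x_t}{1/Q_t}\ge1/2$. The learner plays $\alpha_t=\E\alpha(p)$, where $\E$ is the mean under $\mu_t$. Define
\[
c_t=\E c(p),\qquad s_t=\sum_{\tau\le t}c_\tau,\qquad b_t=B+s_{t-1},\qquad w_t=b_t/Q_t .
\]

The planned working times in round $t$ are $\E(x_t\omega p)\le c_tx_t$. The surplus over this plan is
\begin{equation}\label{eq:surplus}
u_t=\alpha_tl_t-\E(x_t\omega p)=\E\bigl(\alpha(p)(l_t-p)-a_tx_t\omega p\bigr).
\end{equation}
Server $i$ is \emph{stable} in round $t$ if its current radius satisfies $E_i\le\bar x_i$. In that case $\bar x_i/2\le x_{t,i}\le3\bar x_i/2$. Otherwise it is \emph{unstable}, it stays so for the rest of the phase, and $x_{t,i}\le3E_i/2$.

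The \emph{balance} of server $i$ is the sum of $u_{\tau,i}$ over the earlier rounds of the phase in which it had its present status. Let $\phi_t=\frac14\sqrt{R/(R+s_{t-1})}$. The corrections are
\begin{equation}\label{eq:control}
a_{t,i}=\begin{cases}
\phi_t\cdot\mathrm{sign}(\text{balance})&\text{if $i$ is stable},\\
1/4&\text{if $i$ is unstable and its balance is positive},\\
0&\text{otherwise}.
\end{cases}
\end{equation}

Put $r_t=\one-w_t/\bar w$. The forecaster receives the following $3K+2$ tests.
\begin{itemize}
\item[(a)] $\lambda=\bar wx_t$ and $\theta=B/(\bar wQ_t^2)$.
\item[(b)] $\lambda=\bar wx_t$ and $\theta=w_t\bigl(\omega(\one-a_t)-w_t\bigr)/\bar w$.
\item[(c)] For each $i$, $\lambda=e_i$ and $\theta$ equal to $e_i$, to $\alpha_i(p)e_i$, or to $r_{t,i}\alpha_i(p)e_i$.
\end{itemize}
Brackets without a subscript refer to rounds $1,\dots,n$.

\begin{lemma}\label{lem:clock}
We have $c(p)\le6$, $s_n\le6B$ and $\sum_tc_t\phi_t^2\lesssim R\Lambda$.
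\end{lemma}
\begin{proof}
Let $v=2B/Q_t$, so that $\ip v{x_t}\ge1$. Both branches of \eqref{eq:alloc} satisfy $\omega\ge2v-v^2p/c(p)$. Hence
\[
4/3\ge\ip{x_t}\omega\ge2-\ip{v^2x_t}p/c(p).
\]
This gives $c(p)\le6B\ip{Bx_t/Q_t^2}p\le6$.

By Lemma~\ref{lem:olo}, $\sum_t\ip{Bx_t/Q_t^2}{l_t}\le0.51(1+1/G)\le0.6$. Test (a) has $\norm\theta_\infty\le1/G$. Applying \eqref{eq:test} with $\eta=G/4$ gives
\[
\tfrac34[\ip{Bx_t/Q_t^2}p]\le0.6+4\Lambda/G\le\tfrac34 .
\]
So $s_n\le6B$. Finally, $c_t\le6$ implies $\sum_tc_t/(R+s_{t-1})\lesssim\ln(1+s_n/R)\lesssim\Lambda$. \qed
\end{proof}

The lemma applies to every prefix of the phase. By induction on the rounds, $b_t\le7B$, $w_t\le7\bar w$, and all tests are bounded by an absolute constant. So the tests are admissible.

For a forecast $p$, let $y_i=w_{t,i}p_i/c(p)$ and $\chi_i=(y_i-1)^2/(y_i+1)$. Define
\[
H=\sum_i[w_ix_i\,c\,\chi_i],\qquad P=\sum_i[w_ix_i\,a_i^2\,\omega_ip_i],
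\]
where the round index is suppressed. The quantity $H$ is a gain from adapting to the forecasts, and $P$ is the price of the corrections.

\begin{lemma}\label{lem:master}
For an absolute constant $C_0$,
\[
s_n+\sum_t\ip{w_t}{u_t}\le\frac B{A_{n+1}}-B-\frac{BZ}{128}-\frac H4+C_0(P+\Lambda).
\]
\end{lemma}
\begin{proof}
Fix a round and a forecast. Put $k=32B/b_t\in[4,32]$, and let
\[
\varrho_i=\omega_i/w_i=\min\{1/y_i,k\},\qquad g_i=\varrho_i(1-a_i)-2+\varrho_iy_ia_i+y_i .
\]
Note that $c\varrho_iy_i=\omega_ip_i$. Since $\sum_ix_i\omega_i(1-a_i)=1$, direct expansion gives
\begin{multline}\label{eq:identity}
c+\ip w{\alpha l-x\omega p}=2c(1-\ip wx)+\ip{w^2x}l\\
+\ip{wx(\omega(\one-a)-w)}{l-p}-c\ip{wx}g .
\end{multline}

In each coordinate we claim that
\[
g\ge\chi/2-16a^2\varrho y,\qquad y(\varrho(1-a)-1)^2\lesssim\chi+a^2\varrho y .
\]
If $y\ge1/k$, then $\varrho y=1$, and the two left sides are $((y-1)^2+a(y-1))/y$ and $(1-a-y)^2/y$. Both claims then follow from $y\ge1/32$. If $y<1/k$, then $g=k(1-a(1-y))-2+y\ge1$ and $9/20\le\chi\le1$, and both claims hold again.

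The second claim shows that test (b) has $V\lesssim H+P$. With a small constant $\eta$, the third term on the right of \eqref{eq:identity} therefore totals at most $H/4+O(P+\Lambda)$. Using the first claim as well, we get
\begin{equation}\label{eq:half}
s_n+\sum_t\ip{w_t}{u_t}\le\sum_t\Bigl(2c_t(1-\ip{w_t}{x_t})+\ip{w_t^2x_t}{l_t}\Bigr)-\frac H4+O(P+\Lambda).
\end{equation}

Now let $\Phi_t=2b_t-b_t^2A_t/B$. Then $\Phi_1=B$ and $\Phi_{n+1}\le B/A_{n+1}$. By Lemma~\ref{lem:olo}, $b_tA_t/B\le\ip{w_t}{x_t}$ and $A_{t+1}\le A_t\le1$. Hence
\[
\Phi_{t+1}-\Phi_t\ge2c_t(1-\ip{w_t}{x_t})-\frac{c_t^2}B+\frac{b_t^2}B(A_t-A_{t+1}).
\]
We have $\sum_tc_t^2/B\le36$. Also, since $B/Q_t\le\one$,
\[
w_t^2l_t=(b_t^2/B)\,m_t(\one+l_t/Q_t)\le(b_t^2/B)\,m_t+64m_t .
\]
Apply \eqref{eq:olo} with $\beta_t=b_t^2/B^2$, and recall that $B\le2T$. It follows that the sum on the right of \eqref{eq:half} is at most $B/A_{n+1}-B-BZ/128+O(1)$. \qed
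\end{proof}

Lemma~\ref{lem:master} values each surplus by $w_t$. The norm values it by some $w'\in\cW$ that is known only at the end. The next lemma bounds the difference.

\begin{lemma}\label{lem:servers}
Let $w'\in\cW$ and $\Gamma=\sum_tc_t\delta(w',x_t)$. Then
\[
\sum_t\ip{w'-w_t}{u_t}+C_0P\le\frac{BZ}{128}+\frac H4+\Gamma+\frac G4+O(\Lambda^2\Psi).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: size of a balance.} Consider the rounds in which server $i$ has a given status. Suppose that in these rounds $\alpha_i(p)$ and $x_{t,i}\omega_i(p)$ are at most $M$, where $M\ge1/(KT)$. Suppose also that $a_{t,i}\ge\phi>0$ whenever the balance is positive.

One round changes the balance by at most $M$. Let $I$ be an interval of rounds that all start with a positive balance. By \eqref{eq:surplus} and \eqref{eq:test} with $\eta=\phi/(2M)$, the balance increases over $I$ by at most
\[
\tfrac\phi2[\alpha_ip_i]_I+2M\Lambda/\phi-\phi[x_i\omega_ip_i]_I\le2M\Lambda/\phi .
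\]
So the balance is always at most $O(M\Lambda/\phi)$. For a stable server, the same argument bounds it from below.

\emph{Step 2: unstable rounds.} Let $I$ be the set of rounds in which $i$ is unstable, and let $E_i$ be its final radius. Step 1 applies with $M=60\bar w_iE_i$ and $\phi=1/4$. Since $0\le w_i'\le1$,
\[
w_i'\sum_{t\in I}u_{t,i}\lesssim\Lambda\bar w_iE_i .
\]
Next, $\omega_ip_i\le c$ gives $[\alpha_i^2p_i]_I\lesssim E_i^2\bar w_iB$. Put $\nu=\Lambda E_i\sqrt{\bar w_iB}$. Since $\bar w_i\le B$, inequality \eqref{eq:test2} gives $|[\alpha_i(l_i-p_i)]_{I'}|\lesssim\nu$ on every subinterval $I'$ of $I$.

The last round of $I$ with $a_{t,i}>0$, if there is one, starts with a positive balance. By \eqref{eq:surplus}, this implies $[a_ix_i\omega_ip_i]_I\lesssim\nu$. Hence the balance is always $O(\nu)$ in absolute value, and these rounds contribute $O(\bar w_i\nu)$ to $P$.

The sequence $w_{t,i}=b_t/Q_{t,i}$ is a product of two monotone sequences. Its maximum and its total variation are $O(\bar w_i)$. Summation by parts gives $|\sum_{t\in I}w_{t,i}u_{t,i}|\lesssim\bar w_i\nu$.

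The unstable rounds of all servers therefore contribute at most
\[
O(\Lambda)\sum_iE_i\bigl(\bar w_i+\sqrt B\,\bar w_i^{3/2}\bigr)\lesssim\frac\Lambda\kappa(B+G)Z .
\]
As $Z\le66$, this is at most $BZ/128+G/8$ when $C_1$ is large.

\emph{Step 3: stable rounds, replacing $w_t$ by $\bar w$.} By Lemma~\ref{lem:clock}, stable rounds contribute at most $\sum_tc_t\phi_t^2\ip{w_t}{x_t}\lesssim R\Lambda$ to $P$.

Let $i$ be stable exactly in rounds $1,\dots,t_i$, and put $r^*=\max_{t\le t_i}|r_{t,i}|\le6$. In these rounds $\alpha_i(p)\le60\bar w_i\bar x_i$, and $\alpha_i^2p_i$ totals $O(\bar x_i^2\bar w_iB)$. Also $\sum_tc_t\phi_t\lesssim\sqrt{BR\Lambda}$ by Cauchy--Schwarz. So \eqref{eq:surplus} and \eqref{eq:test2} give
\begin{equation}\label{eq:driftcost}
\sum_{t\le t_i}(\bar w_i-w_{t,i})u_{t,i}=\bar w_i\sum_{t\le t_i}r_{t,i}u_{t,i}\lesssim\bar w_i\bar x_i\bigl(r^*\sqrt{BR\Lambda}+\Lambda\bigr).
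\end{equation}

Let $t^*$ be the first round with $|r_{t^*,i}|\ge\min\{r^*,1/2\}$. Put $I=\{1,\dots,t^*-1\}$ and $\gamma_i=[c\chi_i]_I$. On $I$ we have $\bar w_i/2\le w_{t,i}\le3\bar w_i/2$. Consequently, $H\ge\frac14\sum_i\bar w_i\bar x_i\gamma_i$. We claim that
\begin{equation}\label{eq:drift}
B(r^*)^2\lesssim\gamma_i+\Lambda .
\end{equation}
This is immediate if $\gamma_i+\Lambda\ge B$, so assume the contrary. Since $y\le3+\chi$, we have $[c(1+y_i)]_I\lesssim B$. It follows that $\bar w_i[p_i]_I\lesssim B$ and, by Cauchy--Schwarz, that $[c|y_i-1|]_I\lesssim\sqrt{B\gamma_i}$. Moreover,
\[
\frac1{w_{t+1,i}}-\frac1{w_{t,i}}=\frac1{b_{t+1}}\,\E\Bigl(l_{t,i}-p_i+\frac{c(p)(y_i-1)}{w_{t,i}}\Bigr).
\]
Multiply by $\bar w_i$ and sum over $I$. The left side becomes $\bar w_i/w_{t^*,i}-1$, whose absolute value is at least a constant times $r^*$. The weights $1/b_{t+1}$ decrease and are at most $1/B$. Summation by parts and \eqref{eq:test2} for the test $\theta=e_i$ thus give
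\[
Br^*\lesssim\sqrt{B\Lambda}+\Lambda+\sqrt{B\gamma_i},
\]
which proves \eqref{eq:drift}.

By \eqref{eq:drift}, the left side of \eqref{eq:driftcost} is at most $\bar w_i\bar x_i(\gamma_i/16+O(R\Lambda))$. Since $\ip{\bar w}{\bar x}=1$, the sum over $i$ is at most $H/4+O(R\Lambda)$.

\emph{Step 4: stable rounds, replacing $\bar w$ by $w'$.} Step 1 gives
\[
\Bigl|\sum_{t\le t_i}u_{t,i}\Bigr|\lesssim\frac{\Lambda\bar w_i\bar x_i}{\phi_{t_i}} .
\]
By concavity of the square root, $1/\phi_{t_i}\le4+(8/R)\sum_{t<t_i}c_t\phi_t$. Let $\sigma_t=\sum_i\bar w_ix_{t,i}|w_i'-\bar w_i|$. Inequality \eqref{eq:H2} gives $\sum_tc_t\sigma_t^2\lesssim\Psi^2(G+\Gamma)$. Since $\bar x_i\le2x_{t,i}$ for $t\le t_i$,
\[
\sum_i(w_i'-\bar w_i)\sum_{t\le t_i}u_{t,i}\lesssim\Lambda+\frac\Lambda R\sum_tc_t\phi_t\sigma_t\lesssim\Lambda\sqrt{\Psi(G+\Gamma)} .
\]
The last step uses Cauchy--Schwarz, Lemma~\ref{lem:clock} and $R=\Lambda\Psi$. The result is at most $(G+\Gamma)/8+O(\Lambda^2\Psi)$. Adding Steps 2--4 proves the lemma. \qed
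\end{proof}

\subsection{Assembling the algorithm}\label{sec:together}

Algorithm~\ref{alg} collects the three reductions. We start it with $\Psi=1$. Whenever the regret of the current run exceeds the bound of Proposition~\ref{prop:phase}, we discard the run, double $\Psi$ and start afresh.

\begin{algorithm}
\caption{Online load balancing with parameter $\Psi$}\label{alg}
\begin{algorithmic}
\REQUIRE The forecaster of Proposition~\ref{prop:forecast} and a solver for convex programs over $\cX$.
\FOR{each round}
\STATE 1. If a phase begins, compute $Q,B,\bar w,\bar x$, and reset the radii, the balances and $s$.
\STATE 2. Compute $x_t$, doubling radii as required.
\STATE 3. Compute $a_t$ by \eqref{eq:control}, and obtain $\mu_t$ for tests (a)--(c).
\STATE 4. Play $\alpha_t=\E\alpha(p)$ as in \eqref{eq:alloc}, and observe $l_t$.
\STATE 5. Update the balances. End the phase if \eqref{eq:stop} holds.
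\ENDFOR
\end{algorithmic}
\end{algorithm}

We also double $\Psi$ and restart if the coming round is not regular, which one linear optimization over $\cX_0$ detects. Inequality \eqref{eq:level}, the bound $A_t\ge1/2$ and Lemma~\ref{lem:clock} use only regularity and not \eqref{eq:valid}. So every step is well defined even when $\Psi$ is too small. As in~\cite{LHT}, we treat the convex programs as solved exactly.

\begin{theorem}\label{thm:main}
For every monotone norm with $\max_i\norm{e_i}\le1$ and every sequence of loads, this deterministic algorithm achieves
\[
\mathrm{Regret}(T)\lesssim\ln^5(KT)\,\bigl(1+\min\{F,\OPT^{1/2}\}+\min\{S,\OPT^{1/3}\}\bigr).
\]
A round takes $\mathrm{poly}(K,T)$ operations and evaluations of the norm. It also solves $O(K\ln(KT))$ programs, each maximizing a concave piecewise quadratic function over $\cX$ or over its intersection with a halfspace.
\end{theorem}
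\begin{proof}
Suppose first that \eqref{eq:valid} holds. Choose $w'\in\cW$ with $\norm{X_n}=\ip{w'}{X_n}$. Since $\alpha_tl_t\le c_tx_t+u_t$,
\[
\norm{X_n}\le s_n-\Gamma+\sum_t\ip{w_t}{u_t}+\sum_t\ip{w'-w_t}{u_t}.
\]
Lemmas~\ref{lem:master} and~\ref{lem:servers}, followed by \eqref{eq:final}, give
\[
\norm{X_n}\le C_{x_n^*}(Q+L_n)-B+G/4+O\bigl(\Lambda^2\Psi+\kappa\Lambda\sqrt{\Psi G}\bigr).
\]
For large $C_2$ this is \eqref{eq:goal}. By Proposition~\ref{prop:phase}, the run has regret $O(\Lambda^5\Psi)$ and is never discarded.

The optimal cost of a run is at most that of the whole sequence. So doubling stops no later than the first $\Psi$ satisfying \eqref{eq:valid}. A discarded run exceeds its bound by at most $1$. Subadditivity of the regret and a geometric sum give the stated bound. The count of programs follows because each radius takes at most $\Lambda$ values. \qed
\end{proof}

Combining the theorem with Proposition~\ref{prop:flat} below removes all reference to the moduli.

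\begin{corollary}
For every monotone norm with $\max_i\norm{e_i}\le1$,
\[
\mathrm{Regret}(T)\lesssim(1+R^*)\ln^7(KT)+\OPT^{1/3}\ln^5(KT).
\]
\end{corollary}

\begin{remark}
For some parameters the logarithms make an earlier bound smaller than ours. To keep both, switch to the earlier algorithm as soon as the regret exceeds its guarantee. By subadditivity, the regret is then at most twice the better of the two bounds, plus one.
\end{remark}

\section{Lower bounds}

The environment may finish with zero loads. So a regret bound for horizon $T$ also holds after every earlier round. Our first lower bound uses i.i.d.\ loads driven by a single coin.

\begin{proposition}\label{prop:flat}
Let $0<w\in\cW$, $x,x'\in\cX$ and $D=\delta(w,x)+\delta(w,x')$. Let $I$ be a set of servers on which $x_i\ge x_i'$ and on which the $w_i$ differ by a factor of at most $2$. Put $\sigma=\sum_{i\in I}w_i^{3/2}(x_i-x_i')$. Then
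\[
\min\{\sigma\sqrt{T_w},\ \sigma^2/D\}\le800(1+R^*).
\]
Consequently, $F\lesssim(1+R^*)\ln^2T$.
\end{proposition}
\begin{proof}
Call the minimum $M$. We may assume $M\ge100$. Since $\sigma\le1$, this gives $D\le1/100$.

Put $c=\min_jw_j/4$, $v=\min_{i\in I}w_i$ and $m_0=(M/(40\sigma))^2\ge6$. The environment plays for $n=\lfloor m_0/c\rfloor\le T$ rounds. Let $m=nc\in[m_0/2,m_0]$.

In each round it tosses a coin $\xi_t\in\{0,1\}$ with mean $c/v$. It sets $l_{t,i}=v\xi_t/w_i$ for $i\in I$ and $l_{t,j}=c/w_j$ otherwise. Then $w_j\E l_{t,j}=c$ for all $j$, so every learner has $\E\norm{X_n}\ge\E\ip w{X_n}=m$.

The sum $Y=\sum_t(\xi_t-c/v)$ has variance $s^2\ge3m/(4v)\ge1$ and fourth moment at most $3s^4+s^2\le4s^4$. H\"older's inequality gives $\E|Y|\ge s/2$. By Lemma~\ref{lem:basic}, for both $z=x$ and $z=x'$,
\[
(1-2D)C^*(L_n)\le\ip{w^2z}{L_n}\le m+vY\sum_{i\in I}w_iz_i .
\]
Taking the smaller of the two bounds yields
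\[
(1-2D)\E C^*(L_n)\le m-\frac v2\E|Y|\sum_{i\in I}w_i(x_i-x_i')\le m-\frac{\sigma\sqrt m}7 .
\]
Hence $R^*\ge\sigma\sqrt m/7-2mD\ge M/400-M/800$.

For the last assertion we may assume $T_w\ge1$, since $\sigma_F\le2$. Then all $w_i$ lie in $[1/T,1]$. Group the servers by the dyadic scale of $w_i$ and the sign of $x_i-x_i'$. One of the $O(\ln T)$ groups carries a fraction $\Omega(1/\ln T)$ of $\sigma_F$. \qed
\end{proof}

In the second lower bound, the means of the loads react to past coin tosses.

\begin{proposition}\label{prop:corner}
Let $w>0$, $w\pm d\in\cW$ and $x\in\cX$, and let $i$ satisfy $x_id_i>0$. Put
\[
D=\delta(w,x),\qquad \sigma^2=w_ix_i^2d_i^2,\qquad q=\sum_j\frac{x_jd_j^2}{w_j},\qquad \beta=\frac{\sigma^4}q .
\]
Then $\min\{(\beta T_w)^{1/3},\sqrt{\beta/D}\}\lesssim1+R^*$.
\end{proposition}
\begin{proof}
Let $\rho=800(1+R^*)$, and fix a learner whose regret never exceeds $\rho$. We have $|d|\le w$ and $q\ge x_id_i^2/w_i$. Hence $\beta\le\sigma^2\le w_i^3x_i^2\le1$.

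For a large constant $C$, set
\[
c=\frac{\min_jw_j}4,\quad n=\Bigl\lceil\frac{C\rho^3}{\beta c}\Bigr\rceil,\quad m_0=nc,\quad k=\frac{48\rho}{m_0x_id_i},\quad h=\frac{32k^2m_0}{w_i}.
\]
Then $h=32\cdot48^2\rho^2/(m_0\sigma^2)$. For large $C$ we get $k\le h\le1/8$ and $m_0h^2q\le\rho/16$. Suppose that the minimum in the statement exceeds $C'\rho$, where $C'$ is large in terms of $C$. Then $n\le T$ and $m_0D\le\rho/16$. We derive a contradiction.

\emph{The environment.} It keeps a number $z_t$, with $z_0=0$. In round $t$ it puts $p_t=c/(w+z_{t-1}d)\le\one/2$. The load $l_{t,i}$ is a coin with mean $p_{t,i}$, and $l_{t,j}=p_{t,j}$ for $j\ne i$.

Let $z_t'=z_{t-1}+k(l_{t,i}-p_{t,i})$. If $|z_t'|<h$, then $z_t=z_t'$. Otherwise the environment \emph{resets} $z_t$ to $0$. It stops at the time $\tau$ of reset number $\lceil1/(8h)\rceil$, or at $\tau=n$ if that comes first.

Each reset lowers $z^2$ by at least $h^2$. The expected total increase of $z^2$ in the coin steps is at most $2k^2m_0/w_i=h/16$. So the expected number of resets is at most $1/(16h)$. Markov's inequality gives $m:=c\,\E\tau\ge m_0/2$.

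\emph{A potential.} Let $v=w^2x/(1-D)^2$, so that $C^*\le\ip v\cdot$ by Lemma~\ref{lem:basic}. Define
\[
Y_t=\rho+\ip v{L_t}-\ip{w+z_td}{X_t},
\]
and define $Y_t'$ in the same way with $z_t'$. We have $\ip{w\pm d}{X_t}\le\norm{X_t}\le\rho+\ip v{L_t}$. Thus both $Y_t$ and $Y_t'$ are at least $|\ip d{X_t}|/2$.

In particular, $Y_t\le(1+4h)Y_t'$ at a reset. These factors multiply to at most $e$. Conditionally on the past,
\[
\E(Y_t'-Y_{t-1})=(\ip v{p_t}-c)-kd_i\alpha_{t,i}p_{t,i}(1-p_{t,i}).
\]
Here $\ip v{p_t}\ge C^*(p_t)\ge c$. For an upper bound, use $1/(1+y)\le1-y+2y^2$ for $|y|\le1/2$, together with $\ip{w-z_{t-1}d}x\le1$. This gives
\[
\ip v{p_t}\le c\,\frac{1+2h^2q}{(1-D)^2}\le c(1+4D+4h^2q).
\]
So the terms $\ip v{p_t}-c$ total at most $\rho$. Divide $Y_t$ by the product of the reset factors so far, and sum the expected increments up to $\tau$. With $\bar X=\E X_\tau$, we obtain
\[
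\E Y_\tau+\tfrac12kd_i\bar X_i\le2e\rho\le6\rho .
\]

\emph{The contradiction.} The last inequality gives $\bar X_i\le m_0x_i/4\le mx_i/2$. We also have $\norm{\bar X}\le m+2\rho$ and
\[
\ip w{\bar X}\ge\rho+\E\ip v{L_\tau}-2\E Y_\tau\ge m-11\rho .
\]
So $x'=\bar X/(m+2\rho)$ lies in $\cX$, with $x_i'\le x_i/2$ and $\delta(w,x')\le26\rho/m_0$. Proposition~\ref{prop:flat} with $I=\{i\}$ now gives
\[
\frac\beta4\le w_i^3(x_i-x_i')^2\le\frac{27\rho^2}{m_0}+\frac{\rho^2}{T_w}\le\frac{28\rho^2}{m_0}.
\]
This contradicts $m_0\beta\ge C\rho^3$. \qed
\end{proof}

\section{Details for ordered and mixed norms}

We now evaluate the bounds for two families of norms. Recall that $\OPT\le U=TC^*(\one)$.

\subsection{Ordered norms}

Let $1=a_1\ge\dots\ge a_K\ge0$. The ordered norm with these weights is $\norm x=\sum_ja_j|x|_{(j)}$, where $|x|_{(1)}\ge\dots\ge|x|_{(K)}$. Put $A=\sum_ja_j$ and $\vartheta=1-1/A$. Then $U=TA/K$.

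\begin{theorem}
Uniformly over all ordered norms and all $K$ and $T$,
\[
1+R^*=\tilde\Theta\bigl(1+U^{1/3}+\vartheta^{3/2}U^{1/2}\bigr).
\]
The algorithm of Theorem~\ref{thm:main} attains this rate.
\end{theorem}
\begin{proof}
Let $\mu=(A-1)/(K-1)$, so that $\vartheta U\le\mu T\le2\vartheta U$. Every average of permutations of $a$ lies in $\cW$. In particular, so does every permutation of $(1,\mu,\dots,\mu)$.

\emph{Upper bound.} It suffices to prove $F\lesssim1+\vartheta^{3/2}\sqrt U$. Take $w,x,x'$ as in the definition of $F$, and put $D=\delta(w,x)+\delta(w,x')$. Note that $\sum_iw_i\le A$ and $x,x'\le\one$.

Suppose first that $\min_iw_i\ge2\mu$. With $\xi=\max_ix_i$, we have
\[
1\ge\norm x\ge A\xi-\mu\sum_i(\xi-x_i),\qquad \ip wx\le A\xi-\sum_iw_i(\xi-x_i).
\]
These imply $\sum_iw_i(\xi-x_i)\le2\delta(w,x)$ and $|A\xi-1|\le\delta(w,x)$. Hence $\sum_iw_i|x_i-1/A|\le3\delta(w,x)$, and likewise for $x'$. So $\sigma_F\le3D$ and $\sigma_F^2/D\le6$.

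Otherwise $T_w\le4\vartheta U$. From $\ip w{\one-x}\le A-1+\delta(w,x)$ we get
\[
\sigma_F\le\min\{2,\ 2(A-1)+D\}\le4\vartheta+D .
\]
So either $\sigma_F\le2D$ and $\sigma_F^2/D\le4$, or $\sigma_F\le8\vartheta$ and $\sigma_F\sqrt{T_w}\le16\vartheta^{3/2}\sqrt U$.

\emph{Lower bound.} Apply Proposition~\ref{prop:flat} with $w=(1,\mu,\dots,\mu)$, $x=e_1$, $x'=\one/A$ and $I=\{1\}$. Here $D=0$ and $\sigma=\vartheta$, so $\vartheta^{3/2}\sqrt U\lesssim1+R^*$. This inequality is trivial if $\mu=0$. It completes the proof if $\vartheta\ge1/4$.

If $\vartheta<1/4$, then $a_2\le1/3$. Let $a'$ be $a$ with its first two entries exchanged. Apply Proposition~\ref{prop:corner} with
\[
w=\frac A{2K}\one+\frac{a+a'}4,\qquad d=\frac{a-a'}4,\qquad x=\frac\one A,\qquad i=1 .
\]
Here $D=0$, $q\le1$, $\sigma=\Omega(1)$ and $T_w\ge U/2$. Hence $U^{1/3}\lesssim1+R^*$. \qed
\end{proof}

\subsection{Mixed norms}

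Arrange $K=mn$ servers in $m\ge2$ racks of $n\ge2$ servers each. The norm $L_p(L_q)$ takes the $L_q$-norm within each rack and then the $L_p$-norm across racks. Here $U=Tm^{1/p-1}n^{1/q-1}$.

\begin{theorem}
Fix $p,q\in[1,\infty]$. Uniformly in $m$, $n$ and $T$,
\[
1+R^*=\begin{cases}
\tilde\Theta(1+U^{1/2})&\text{if }\min\{p,q\}=1,\\
\tilde\Theta(1+U^{1/3})&\text{if }\min\{p,q\}>1\text{ and }\max\{p,q\}=\infty,\\
\tilde\Theta(1)&\text{if }1<p,q<\infty .
\end{cases}
\]
The algorithm of Theorem~\ref{thm:main} attains these rates.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} The first case is immediate from Theorem~\ref{thm:main}. Suppose that $r=\min\{p,q,2\}>1$. Since $L_{p/r}(L_{q/r})$ is a norm, $x,x'\in\cX$ implies $z=((x^r+x'^r)/2)^{1/r}\in\cX$.

Bonami's two-point inequality~\cite{Bonami} states that, for $|y|\le1$ and $1\le r\le2$,
\[
\Bigl(\frac{(1+y)^r+(1-y)^r}2\Bigr)^{1/r}\ge\sqrt{1+(r-1)y^2}.
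\]
It gives $z\ge(x+x')/2+(r-1)(x-x')^2/(6(x+x'))$. Using $\ip wz\le1$ and Cauchy--Schwarz,
\[
\delta(w,x)+\delta(w,x')\ge\frac{r-1}3\sum_i\frac{w_i(x_i-x_i')^2}{x_i+x_i'}\ge\frac{r-1}6\,\sigma_F^2 .
\]
So $F\le6/(r-1)$. If $p,q<\infty$, the same argument in the dual norm bounds $S$ by a constant depending only on $p$ and $q$.

\emph{Lower bounds.} Suppose that an exponent equals $1$ or $\infty$. Choose servers $1$ and $2$ in the same rack if this exponent is $q$, and in different racks if it is $p$. Let $J_1,J_2$ be the two servers in the first case and the two racks in the second.

Put $g=C^*(\one)\one/2+e_1+e_2$ and $w=g/\norm g_*$. Then $1\le\norm g_*\le5/2$, so $w_1\ge2/5$ and $T_w\ge U/5$. Choose $x\in\cX$ with $\ip wx=1$. By averaging, we may take $x$ invariant under the exchange of $J_1$ and $J_2$ that swaps servers $1$ and $2$. Since $1\le\ip gx\le1/2+2x_1$, we have $x_1\ge1/4$.

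If the exponent is $1$, obtain $x'$ from $x$ by zeroing $J_1$ and doubling $J_2$. Then $x'\in\cX$ and $\ip w{x'}=1$. Proposition~\ref{prop:flat} with $I=\{1\}$ gives $\sqrt U\lesssim1+R^*$.

If the exponent is $\infty$, let $d$ equal $w$ on $J_1$, $-w$ on $J_2$, and $0$ elsewhere. Then $w\pm d\in\cW$. Proposition~\ref{prop:corner} with $i=1$ gives $U^{1/3}\lesssim1+R^*$. \qed
\end{proof}

\section{Conclusion}

We gave one algorithm for all monotone norms. Up to a factor $\mathrm{polylog}(KT)$, its regret is at most the minimax regret plus $1+\min\{S,\OPT^{1/3}\}$. It is therefore optimal up to logarithms whenever $R^*\ge U^{1/3}$, and also for all ordered and mixed norms.

Some questions remain. We have not shown that the additive term is necessary for every norm, so below $U^{1/3}$ our upper and lower bounds may differ. The powers of the logarithm are not optimized. It would also be useful to make the time per round independent of $T$.

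\section{Appendix}
\subsection{Construction of the forecaster}

We prove Proposition~\ref{prop:forecast}. Make a copy of each test for each sign and each power of two $\eta\in[1/(2KT^2),KT]$. In this copy, replace $\theta$ by $\pm\eta\theta$, clipped coordinatewise to $[-1,1]$, and call the result $\zeta$. There are $N=O(K\ln(KT))$ copies.

For scalars $|\zeta|\le1$ and $l,p\in[0,1]$,
\[
e^{\zeta l}\le1+(e^\zeta-1)l\le e^{(\zeta+\zeta^2)p}+(e^\zeta-1)(l-p).
\]
Hence $e^{\zeta(l-p)-\zeta^2p}\le1+k(l-p)$, where $k=(e^\zeta-1)e^{-(\zeta+\zeta^2)p}$ satisfies $|k|\le2$.

For copy $j$, let $f_j=\ip{\lambda\zeta}{l-p}-\ip{\lambda\zeta^2}p$. Jensen's inequality with weights $\lambda$ gives
\[
e^{f_j}\le1+\ip{k_j(p)}{l-p}
\]
for an explicit vector $k_j(p)$ with $\norm{k_j(p)}_2\le2$. Define
\[
M_{j,0}=0,\qquad M_{j,t}=(M_{j,t-1}+1)\exp(\E_{\mu_t}f_j).
\]

In round $t$, let $k(p)$ be the average of the vectors $k_j(p)$ with weights proportional to $M_{j,t-1}+1$. Run $4KT^2$ steps of $p\leftarrow\Pi_\Omega(p+k(p)/(4T))$, where $\Pi_\Omega$ is Euclidean projection. Let $\mu_t$ be uniform on the iterates. The regret bound for online gradient descent~\cite{Zink}, with diameter $\sqrt K$ and gradient norm $2$, gives
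\[
\E_{\mu_t}\ip{k(p)}{l-p}\le1/T\qquad\text{for every }l\in\Omega .
\]
A second use of Jensen's inequality yields
\[
\sum_jM_{j,t}\le(1+1/T)\Bigl(\sum_jM_{j,t-1}+N\Bigr),
\]
so $M_{j,t}\le eNT$ for all $j$ and $t$.

Now $M_{j,t}$ is the sum of $\exp([f_j]_I)$ over all intervals $I$ ending at $t$. Thus $[f_j]_I\le\ln(eNT)$ for every interval $I$. Given $\eta$ as in the proposition with $\eta\ge1/(KT^2)$, round it down to a power of two. No clipping occurs on $I$, and \eqref{eq:test} follows for any $\Lambda\ge2\ln(eNT)$. For smaller $\eta$ the inequality is trivial, since its left side is at most $KT^2$. \qed

\end{document}
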